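# How Many Inequalities Do Color Constraints Need Without Additional Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multiple knapsack problem with color constraints (MKCP)*, a knapsack may hold items of at most $K$ colors. For $K=2$, Dawande and Kalagnanam expressed this rule in the assignment variables alone, using up to $3^{n/3}$ inequalities per knapsack for $n$ items. We study the least possible number of inequalities. For instances in which any $K+1$ admissible items fit in each knapsack, we show that it equals the minimum size of a variant of a covering array.

For such instances we obtain the following counts per knapsack. For $K=2$, at most $n^2/9$ inequalities are needed, and this is attained whenever 3 divides $n$. With $q>K$ colors of $s\ge2$ items each, at least $s^K$ are needed, and $s^K$ suffice if and only if there is an orthogonal array of index one and strength $K$ with $q-1$ columns and $s$ symbols. For $K=2$ and $q=s+2$, this is equivalent to the existence of a projective plane of order $s$. For fixed $K,s\ge2$ and growing $q$, the minimum is $\Theta(\log q)$, except for $K=s=2$, where it is $(2+o(1))\log_2\log_2 q$.

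**Key Words:** multiple knapsack problem; color constraints; formulation size; lower bounds; covering arrays; orthogonal arrays.

## 1 Introduction

The MKCP was introduced by Dawande and Kalagnanam [5] to model the assignment of steel orders to slabs. Every order has a color, which stands for its route through the mill, and a slab may carry at most two colors. Two integer programs are given in [5]. The first has a variable for each pair of a color and a knapsack. The second avoids these variables, at the price of one *color constraint* for every way of choosing one item of each color. With $q$ colors of $s$ items each, this makes $s^q$ constraints per knapsack.

When no three items form a cover, all of these constraints define facets [5, Theorem 3.10], so a description of the convex hull needs them all. An integer program, however, only has to exclude the infeasible 0-1 points. One inequality for each three-colored triple of items already does so, with $O(n^3)$ inequalities. We ask how far the number can be reduced when arbitrary real coefficients are allowed.

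The least number of inequalities that define a set of 0-1 points was studied by Jeroslow [12] and by Chvátal and Hammer [2]. It is closely related to the relaxation complexity of Kaibel and Weltge [13] and to the dimension of a simple game. Two boundary cases of our question are known. With one color per knapsack, it asks for the threshold dimension of a complete multipartite graph (see [4]). With $q=K+1$, it asks, after complementing the variables, for the dimension of a composition of unanimity games, which Freixas and Puente [8] determined. We know of no earlier treatment of the range $2\le K\le q-2$, which contains the problem of [5] as soon as there are four colors.

Our starting point is that every valid inequality can be replaced, for the purpose of excluding minimal color violations, by one determined by a choice of one item per color and a linear order of the colors. This turns the question into a combinatorial one. Let $r_2(q,s)$ be the least number of inequalities per knapsack when two colors are allowed, there are $q\ge3$ colors of $s\ge2$ items each, and no three items form a cover. All logarithms are to base 2 unless indicated. We prove the following.

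1. $r_2(q,s)\ge s^2$, with equality if and only if there are $q-3$ mutually orthogonal Latin squares of order $s$. For example, five colors of six items each need exactly 37 inequalities.
2. $r_2(q,2)=2\log\log q+(1+o(1))\log\log\log q$.
3. For fixed $s\ge3$, $\frac s3\log\frac q3\le r_2(q,s)\le(\frac s2+o(1))\log q$. For $s\ge5$, the factor $s/3$ can be raised to $0.362s$.

Lower bounds in this area usually come from a family of infeasible points no two of which can be cut off together, as in the hiding sets of [13]. Here such a family of 0-1 points cannot prove more than $4s^2$ (Proposition 5.3), so the second and third results need other arguments.

Section 2 defines the size of a formulation, and Section 3 reduces it to the size of an array. Section 4 derives exact values, including the worst case for $n$ items. Section 5 treats a large number of colors, and Section 6 does the same when a knapsack may hold more than two colors. Section 7 lists what remains open.

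## 2 Formulations and Their Size

We keep the notation of [5] where possible.

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of items and of knapsacks. |
| $N_j$ | Items that may be assigned to knapsack $j$. |
| $O_i$, $W_j$ | Weight of item $i$ and capacity of knapsack $j$. |
| $x_{ij}$ | 1 if item $i\in N_j$ is placed in knapsack $j$; 0 otherwise. |
| $K$ | Number of colors allowed in a knapsack, $K\ge1$. |
| $I_1,\dots,I_q$ | Nonempty color classes in $N_j$, for the knapsack $j$ under discussion. |
| $s_1\ge\dots\ge s_q$ | Sizes of these classes. |
| $\chi(T,j)$ | The point that places $T\subseteq N_j$ in knapsack $j$ and packs nothing else. |

Table 1: Notation

A *packing* is a 0-1 vector $x$ with

$$\sum_{i\in N_j}O_ix_{ij}\le W_j\quad(1\le j\le m),\qquad \sum_{j:\,i\in N_j}x_{ij}\le1\quad(1\le i\le n).$$

It is *feasible* if no knapsack holds more than $K$ colors.

**Definition:** A *color system* is a finite system of linear inequalities in the variables $x_{ij}$ that is satisfied by a packing if and only if the packing is feasible.

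Thus the knapsack and assignment constraints are not counted, nor is any other inequality valid for all packings. An inequality of a color system may involve several knapsacks. The color system of [5], written for general $K$, is

$$x_{v_1j}+x_{v_2j}+\dots+x_{v_qj}\le K\qquad\text{for all } j \text{ and all } (v_1,\dots,v_q)\in I_1\times\dots\times I_q. \tag{1}$$

Small capacities can make the color rule vacuous, so lower bounds need a hypothesis. Ours is of the same kind as the facet condition in [5]:

**(C)** For every $j$, each set of at most $K+1$ items of $N_j$ has weight at most $W_j$.

Our upper bounds do not use (C).

**Example 1:** Take one knapsack, $K=2$, and four colors with two items each. Call the variables $a_0,a_1$; $b_0,b_1$; $c_0,c_1$; $d_0,d_1$. System (1) has 16 inequalities. It can be replaced by the four inequalities

$$4a_\alpha+4b_\beta+3c_\gamma+c_{1-\gamma}+2d_0+2d_1\le8,\qquad \alpha\beta\gamma\in\{000,011,101,110\}.$$

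Each color contributes at most 4, so these are valid. Given three items of different colors, the first two in alphabetical order match one of the four words. The corresponding left side is then at least 9.

## 3 Reduction to Ranked Arrays

Fix a knapsack and its color classes, and omit the index $j$. A *rainbow set* is a set of $K+1$ items of distinct colors.

**Definition:** A *row* is a pair $(v,\prec)$, where $v\in I_1\times\dots\times I_q$ and $\prec$ is a linear order of the colors. The row *contains* the items $v_1,\dots,v_q$. It *catches* a rainbow set $T$ if it contains all items of $T$, except possibly the one whose color is $\prec$-last among the colors of $T$. A *ranked array* is a list of rows that together catch all rainbow sets.

Let $r_K(s_1,\dots,s_q)$ be the least number of rows in a ranked array, which is zero if $q\le K$. For $q$ classes of equal size $s$ we write $r_K(q,s)$. The next two lemmas pass from rows to inequalities and back.

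**Lemma 3.1** *For every row there is an inequality with positive integer coefficients of $O(q\log n)$ bits that holds for all item sets with at most $K$ colors, and fails for every set that includes a rainbow set caught by the row.*

**Proof:** Let $p(c)\in\{1,\dots,q\}$ be the position of color $c$ in the order. Put $e_c=n^{p(c)}$ and $L=n^{q+1}$, and consider

$$\sum_{c=1}^q\Big(\big(L-(s_c-1)e_c\big)\,x_{v_c}+e_c\sum_{i\in I_c\setminus\{v_c\}}x_i\Big)\le KL. \tag{2}$$

Since $L\ge s_ce_c$, every item of color $c$ has coefficient at least $e_c$. The coefficients of each color sum to $L$, so (2) holds for all sets with at most $K$ colors.

Let $T$ be caught by the row, with last color $d$ and set of other colors $D$. The coefficients on $T$ sum to at least $KL-\sum_{c\in D}(s_c-1)e_c+e_d$. This exceeds $KL$, because $e_c\le e_d/n$ for $c\in D$ and $\sum_c(s_c-1)<n$. Adding items to $T$ only increases the left side. □

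**Lemma 3.2** *Let $\sum_ia_ix_i\le b$ have arbitrary real coefficients and hold for every set of $K+1$ items with at most $K$ colors. Then some row catches all rainbow sets that violate it.*

**Proof:** Let $v_c$ be an item of $I_c$ with largest coefficient. Let $\beta_c$ be the largest coefficient in $I_c\setminus\{v_c\}$, or $-\infty$ if $s_c=1$. Order the colors by nondecreasing $\beta_c$, breaking ties arbitrarily.

Let $T$ be a violating rainbow set with an item $i\in I_d\setminus\{v_d\}$. It suffices to show that $\beta_c<\beta_d$ for every other color $c$ of $T$. This is clear if $s_c=1$. Otherwise $I_c\setminus T$ has an item $i'$ with $a_{i'}\ge\beta_c$. The set $(T\setminus\{i\})\cup\{i'\}$ has $K+1$ items and $K$ colors, so it satisfies the inequality, while $T$ does not. Hence $\beta_c\le a_{i'}<a_i\le\beta_d$. □

Nothing is saved by inequalities that involve several knapsacks.

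**Lemma 3.3** *Assume (C). Let $j\ne j'$, and let $T\subseteq N_j$ and $T'\subseteq N_{j'}$ be rainbow sets. An inequality valid for all feasible packings cannot be violated by both $\chi(T,j)$ and $\chi(T',j')$.*

**Proof:** Choose $i\in T$ and $i'\in T'$, with $i=i'$ if the two sets meet. Put

$$y=\chi(\{i\},j)+\chi(T'\setminus\{i'\},j'),\qquad z=\chi(T\setminus\{i\},j)+\chi(\{i'\},j').$$

Neither point uses an item twice or places more than $K$ items in a knapsack. By (C), both are feasible packings. Since $y+z=\chi(T,j)+\chi(T',j')$, the claim follows by adding the inequalities for $y$ and $z$. □

**Theorem 3.4** *Let $r^{(j)}$ be the value of $r_K$ for the color classes in $N_j$. Every instance has a color system with $\sum_jr^{(j)}$ inequalities. Under (C), no color system has fewer.*

**Proof:** For each knapsack, take a smallest ranked array and write (2) for each of its rows. By Lemma 3.1 this is a color system.

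Now assume (C) and consider any color system. For each rainbow set $T\subseteq N_j$, the point $\chi(T,j)$ is an infeasible packing, so it violates some inequality. Let $\mathcal A_j$ be the set of inequalities violated by at least one such point. The sets $\mathcal A_j$ are disjoint by Lemma 3.3. Set the variables of all other knapsacks to zero in the members of $\mathcal A_j$. By (C), Lemma 3.2 applies to each resulting inequality, and the rows it provides form a ranked array. Hence $|\mathcal A_j|\ge r^{(j)}$. □

From now on we study the numbers $r_K$, with $q\ge K+1$.

## 4 Exact Values

A *covering array of strength $K$* is a matrix, with a given alphabet for each column, in which any $K$ columns show every possible $K$-tuple of symbols. If all alphabets have size $s$ and every tuple appears exactly once, it is an *orthogonal array of index one*, and it has $s^K$ rows. The facts on these arrays and on Latin squares that we quote in this section can be found in [3].

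**Lemma 4.1** *We have $r_K(s_1,\dots,s_q)\ge s_2s_3\cdots s_{K+1}$. Also, $r_K(s_1,\dots,s_q)$ is at most the number of rows of any covering array of strength $K$ with $q-1$ columns whose alphabets have sizes $s_2,\dots,s_q$.*

**Proof:** A row catches at most $s_1$ of the $s_1\cdots s_{K+1}$ rainbow sets on the colors $1,\dots,K+1$. For the upper bound, use the covering array for the colors $2,\dots,q$, choose $v_1$ arbitrarily, and give all rows the same order, with color 1 last. The first $K$ items of any rainbow set then lie in a common row. □

The two bounds coincide for $K=1$ and for $q=K+1$, which are the known cases mentioned in Section 1. By comparison, a color system made up of constraints (1) must, under (C), have at least $s_1s_2\cdots s_{K+1}$ members for the knapsack, since each cuts off only one rainbow set on the first $K+1$ colors.

### 4.1 The Worst Case for Two Colors per Knapsack

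**Theorem 4.2** *For $K=2$, every instance with $n$ items has a color system with at most $n^2/9$ inequalities per knapsack. If (C) holds and every $N_j$ consists of three classes of size $n/3$, every color system has at least $mn^2/9$ inequalities.*

**Proof:** The second statement follows from Theorem 3.4 and Lemma 4.1. For the first, we build a covering array of strength 2 with columns $2,\dots,q$, where column $c$ has alphabet $\{0,\dots,s_c-1\}$.

For each $h\ge1$ with $2h+1\le q$, take one row for every pair $(y,z)$ of symbols of the columns $2h$ and $2h+1$. Put $y$ and $z$ in these columns, put $(y+z)\bmod s_c$ in each column $c>2h+1$, and fill the earlier columns arbitrarily. As $s_c\le s_{2h+1}\le s_{2h}$ for $c>2h+1$, these rows show all symbol pairs on any two columns of which the earlier is $2h$ or $2h+1$. Together, the blocks form a covering array with $\sum_hs_{2h}s_{2h+1}$ rows.

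Let $u_h=(s_{2h}+s_{2h+1})/2$ and $U=\sum_{h\ge2}u_h$. We have $u_h\le u_1\le s_1$, and so $n\ge3u_1+2U$. Therefore

$$\sum_hs_{2h}s_{2h+1}\le\sum_hu_h^2\le u_1^2+u_1U\le(u_1+U/2)^2\le n^2/9.\qquad\square$$

### 4.2 Orthogonal Arrays

Different rows of a ranked array may have different orders, and Section 5.1 shows that this can save a great deal. We now show that, for classes of equal size, it never helps to reach the lower bound of Lemma 4.1. Olsen, Kurz and Molinero [14] used codes to construct simple games of large dimension. Here the feasible set is fixed, and a code is forced to appear in any description that meets the bound.

**Theorem 4.3** *Let $s\ge2$ and $q\ge K+1$. Then $r_K(q,s)=s^K$ if and only if there is an orthogonal array of index one and strength $K$ with $q-1$ columns and $s$ symbols.*

**Proof:** Sufficiency follows from Lemma 4.1. For $q=K+1$ the orthogonal array always exists. So let $q\ge K+2$, and take a ranked array with $s^K$ rows. On any $K+1$ colors, each row catches exactly $s$ of the $s^{K+1}$ rainbow sets. Hence every rainbow set is caught exactly once.

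We claim that on any set $D$ of $K+2$ colors, all rows have the same last color. Let $Q=\prod_{c\in D}I_c$. To a row $\rho$ associate the *line* $L_\rho$ consisting of the $s$ points of $Q$ that agree with $\rho$ outside its last color in $D$. Any $K+1$ coordinates of a point of $L_\rho$ form a rainbow set caught by $\rho$. Consequently,

$$\text{points on the lines of two different rows differ in at least two coordinates.} \tag{3}$$

In particular, the union $B$ of the lines has $s^{K+1}$ points.

Let $\ell$ be the last color in $D$ of some row, and let $Q'=\prod_{c\in D\setminus\{\ell\}}I_c$. For $y\in Q'$, call $\{y\}\times I_\ell$ the *fiber* of $y$. Let $F\ne\emptyset$ be the set of $y$ whose fiber is one of the lines, and let $E$ be the set of $y$ whose fiber misses $B$. By (3), every other fiber has exactly one point of $B$. Since $|B|=|Q'|$, counting $B$ by fibers gives

$$|E|=(s-1)|F|. \tag{4}$$

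Fix $c\in D\setminus\{\ell\}$. Changing coordinate $c$ of a point $y\in F$ gives a point $y'\in E$. Indeed, a point of $B$ in the fiber of $y'$ would differ in just one coordinate from a point of the line over $y$, contrary to (3). In particular, no two points of $F$ differ only in coordinate $c$, so these changes produce $(s-1)|F|$ distinct points. By (4), they produce all of $E$.

Thus $F\cup E$ is closed under changing coordinate $c$. This holds for every $c$, so $F\cup E=Q'$, and (4) gives $|F|=s^K$. All the lines are therefore fibers, which proves the claim.

Any two colors lie in a common set $D$. By the claim, all rows have the same last color $\ell$ among all $q$ colors. Take $K$ items of distinct colors other than $\ell$, and add an item of color $\ell$. A row catches this rainbow set if and only if it contains the $K$ items, and exactly one row catches it. Deleting color $\ell$ therefore leaves an orthogonal array of index one. □

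**Corollary 4.4** *For $s\ge2$ and $q\ge3$, we have $r_2(q,s)=s^2$ if and only if there are $q-3$ mutually orthogonal Latin squares of order $s$. In particular, $r_2(s+2,s)=s^2$ if and only if there is a projective plane of order $s$. Moreover, $r_2(5,6)=37$.*

**Proof:** An orthogonal array of index one and strength 2 with $k$ columns is equivalent to $k-2$ mutually orthogonal Latin squares. There are $s-1$ such squares of order $s$ exactly when there is a projective plane of that order. There is no pair of orthogonal Latin squares of order 6, but there is a covering array of strength 2 with 4 columns, 6 symbols and 37 rows [3]. Apply Theorem 4.3 and Lemma 4.1. □

## 5 Lower Bounds for Many Colors

In this section $K=2$, the class size $s$ is fixed, and $q$ grows.

### 5.1 Two Items per Color

A family of linear orders of a set is *3-suitable* if, for all distinct $a,b,c$, some order puts $c$ after both $a$ and $b$. The notion is due to Dushnik [6], and suitable families are used in [7] for upper bounds on the threshold dimension of graphs. For $q\ge3$, let $d(q)$ be the least size of a 3-suitable family on $q$ elements. It is known [16][9][11] that

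$$d(q)=\log\log q+\big(\tfrac12+o(1)\big)\log\log\log q. \tag{5}$$

**Theorem 5.1** *We have $r_2(q,2)\le2d(q)$. If $q'=\lceil q/4^{d(q)}\rceil$ is at least 3, then $r_2(q,2)\ge2d(q')$. Hence*

$$r_2(q,2)=2\log\log q+(1+o(1))\log\log\log q.$$

**Proof:** Label the two items of each color 0 and 1. For each order in a 3-suitable family, take one row with all items labeled 0 and one with all items labeled 1. Two items of any rainbow set have the same label, and some order puts the third color last. This gives the upper bound.

Now take a smallest ranked array, with $t\le2d(q)$ rows. Each color has a column of labels in $\{0,1\}^t$, so some set $S$ of $q'$ colors has identical columns. Call a row a 0-row or a 1-row according to its label on $S$.

For distinct $a,b,c\in S$, consider item 0 of $a$, item 0 of $b$ and item 1 of $c$. A 1-row contains only one of these, and a 0-row misses the third. So the row that catches them is a 0-row in which $c$ comes after $a$ and $b$. The orders of the 0-rows are thus 3-suitable on $S$, and the same holds for the 1-rows. Hence $t\ge2d(q')$.

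By (5), $4^{d(q)}=(\log q)^{2+o(1)}$, so $\log\log q'=\log\log q+o(1)$. Applying (5) to $q$ and $q'$ gives the formula. □

### 5.2 Three or More Items per Color

Gargano, Körner and Vaccaro [10] proved that for fixed $s$, the smallest covering array of strength 2 with $q$ columns and $s$ symbols has $(s/2+o(1))\log q$ rows. The lower bound in this result is due to Poljak and Tuza [15] and rests on the set-pair inequality of Bollobás [1]. It does not apply to ranked arrays, in which two given items need not share a row. We use a three-set variant of the random-subset argument for set pairs.

**Theorem 5.2** *For $s\ge3$ and $q\ge3$,*

$$r_2(q,s)\ge\frac s3\log\frac q3,\qquad\text{and, if } s\ge5,\qquad r_2(q,s)\ge\frac{s}{\log(27/4)}\log\frac q3 .$$

*For fixed $s$ and $q\to\infty$, $r_2(q,s)\le(s/2+o(1))\log q$.*

**Proof:** The upper bound follows from Lemma 4.1 and [10].

Take a ranked array with $t$ rows. For a color $a$, let $A_1,A_2,A_3$ be the sets of rows containing its three least frequent items, and use $B_h$ and $C_h$ likewise for colors $b$ and $c$. The three sets of a color are disjoint, and their sizes $k_1\le k_2\le k_3$ satisfy

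$$k_1+k_2+(s-2)k_3\le t. \tag{6}$$

Fix $p\in(0,1/2]$, and let $\pi$ be the minimum over all colors of $p^{k_2}(1-p)^{k_1+k_3}$. We first show that

$$q\le3/\pi. \tag{7}$$

For $h\in\{1,2\}$, call a set $Z$ of rows *$h$-good for $a$* if $Z\cap(A_1\cup A_2\cup A_3)=A_h$. Let $g_h(Z)$ be the number of colors for which $Z$ is $h$-good. From now on, let $Z$ contain each row independently with probability $p$. Since $k_1\le k_2$ and $p\le1-p$, it is $h$-good for any given color with probability at least $\pi$.

Choose a color $a$ uniformly at random. Give the rows of $A_1,A_2,A_3$ the labels $1,2,3$ respectively. Label each other row $1$, $2$ or $3$ independently, with probabilities $p$, $p$ and $1-2p$. Let $Z_h$ be the set of rows with label $h$. For $h\in\{1,2\}$ and given $a$, the set $Z_h$ is distributed as $Z$ conditioned on being $h$-good for $a$. Therefore

$$\Pr[g_h(Z_h)\le h]\le\frac1{q\pi}\sum_a\Pr[Z\text{ is $h$-good for }a,\ g_h(Z)\le h]
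=\frac{\mathbb E\big[g_h(Z)\,\mathbf 1_{g_h(Z)\le h}\big]}{q\pi}\le\frac h{q\pi}.$$

If (7) fails, some outcome has $g_1(Z_1)\ge2$ and $g_2(Z_2)\ge3$. Choose $b\ne a$ for which $Z_1$ is 1-good, and then $c\notin\{a,b\}$ for which $Z_2$ is 2-good. The sets $B_1\subseteq Z_1$, $C_2\subseteq Z_2$ and $A_3\subseteq Z_3$ are pairwise disjoint. So no row contains two of the three corresponding items, and this rainbow set is not caught. This contradiction proves (7).

Take $p=1/2$. The three least frequent items of a color occur in at most $3t/s$ rows, so $\pi\ge2^{-3t/s}$. This gives the first bound.

For $s\ge5$, take $p=1/3$. By (6) and (7), it suffices to show that

$$3^{k_2}(3/2)^{k_1+k_3}\le(27/4)^{(k_1+k_2+(s-2)k_3)/s}\qquad\text{for }0\le k_1\le k_2\le k_3 .$$

After taking logarithms, this is a homogeneous linear inequality on the cone generated by $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$. It is an equality at the first generator. At the other two it follows from $9/2<(27/4)^{4/5}$ and $3/2<(27/4)^{3/5}$. □

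### 5.3 Comparison with Hiding Sets

Neither of the last two theorems can be proved by examining pairs of infeasible 0-1 points in the manner of [12][13].

**Proposition 5.3** *Let $K=2$, and consider one knapsack large enough for all items, with $q$ colors of $s$ items each. Let $H$ be a set of infeasible 0-1 points no two of which violate a common valid inequality. Then $|H|\le4s^2$.*

**Proof:** Choose a rainbow subset of each point of $H$. By Lemma 3.1, no row catches the sets chosen for two different points. Two rainbow sets with at most one common color are caught by a single row: put the common color, if any, last. Two rainbow sets with two common items are also caught by a single row: put the colors of these items first.

So the color triples of the chosen sets pairwise share at least two colors, and any two given colors occur together in at most $s^2$ of the sets. Triples that pairwise share at least two elements either all contain a fixed pair or all lie in a set of four elements. The two cases give at most $s^2$ and $4s^2$ sets. □

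## 6 More Than Two Colors per Knapsack

Theorems 3.4 and 4.3 hold for every $K$. The doubly logarithmic behavior of Theorem 5.1 does not extend to larger $K$.

**Theorem 6.1** *For $K\ge3$, $s\ge2$ and $q\ge K+1$,*

$$\frac{s^{K-1}}{22}\big(\log_s(q-K+2)-2\big)\le r_K(q,s)\le\lceil Ks^K\ln(qs)\rceil .$$

**Proof:** The upper bound is the standard random construction of a covering array. With $t=\lceil Ks^K\ln(qs)\rceil$ uniformly random rows, a given tuple on $K$ given columns is missed with probability at most $e^{-t/s^K}\le(qs)^{-K}$. There are fewer than $(qs)^K$ such tuples, so Lemma 4.1 applies.

For the lower bound, take a ranked array with $t$ rows. We consider two cases.

**Case A: $s\ge3$.** Choose $K-2$ colors and one item of each, uniformly at random. Call these the *fixed items*. Let $R_0$ be the set of rows containing all of them. Let $R_1$ be the set of rows containing all of them except possibly the one that comes last, among them, in the order of that row. Then $\mathbb E|R_0|=t/s^{K-2}$ and $\mathbb E|R_1|=t/s^{K-3}$. With $\lambda=2t/s^{K-1}$, we may therefore fix the items so that

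$$s|R_0|+|R_1|\le\lambda s^2 .$$

For each of the other $q-K+2$ colors $a$, let $A_h$ be the set of rows containing its $h$-th item, with $B_h$ and $C_h$ defined likewise for colors $b$ and $c$. Number the items so that $s|A_h\cap R_0|+|A_h\cap R_1|$ is nondecreasing in $h$. By averaging,

$$|(A_1\cup A_2)\cap R_0|\le2\lambda,\qquad|A_1\cap R_1|\le\lambda s .$$

The number of possible pairs $(A_1\cap R_0,\,A_2\cap R_0)$ is at most

$$\sum_{i\le2\lambda}\binom{|R_0|}i2^i\le s^{2\lambda}(1+2/s)^{\lambda s}\le(es)^{2\lambda}.$$

So this pair is constant on a set $S$ of at least $(q-K+2)/(es)^{2\lambda}$ colors. Fix $c\in S$. For each $a\in S\setminus\{c\}$, choose $h\in\{3,\dots,s\}$ with

$$|A_1\cap C_h\cap R_1|\le\frac{\lambda s}{s-2}\le3\lambda,$$

and call $(h,\,A_1\cap C_h\cap R_1)$ the *signature* of $a$.

Suppose that distinct $a,b\in S\setminus\{c\}$ have the same signature. Add to the fixed items item 1 of $a$, item 2 of $b$ and item $h$ of $c$, and consider a row that catches this rainbow set.

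- If the row is in $R_0$, it lies in at least two of $A_1,B_2,C_h$. Within $R_0$, these sets agree with the disjoint sets $C_1,C_2,C_h$, which is a contradiction.
- If the row is not in $R_0$, it misses a fixed item. That item must be last in the rainbow set, and the row contains all the others. So the row lies in $B_2$ and in $A_1\cap C_h\cap R_1=B_1\cap C_h\cap R_1$, although $B_1\cap B_2=\emptyset$.

Hence the signatures are distinct. The number of subsets of $R_1$ with at most $3\lambda$ elements is at most $s^{6\lambda}(1+s^{-2})^{\lambda s^2}\le(es^6)^\lambda$. Thus $|S|\le1+(s-2)(es^6)^\lambda\le s(es^6)^\lambda$. Since $e<s$, we get

$$q-K+2\le s\,(e^3s^8)^\lambda\le s^{1+11\lambda},$$

which implies the bound.

**Case B: $s=2$.** Fix items of $K-3$ colors, and define $R_1$ as above. For $K=3$, let $R_1$ be the set of all rows. By averaging, we may assume that $|R_1|\le t/2^{K-4}$. Only rows of $R_1$ can catch a rainbow set that includes the fixed items.

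Label the items of each color 0 and 1, and suppose that four of the other colors have identical columns on $R_1$. Add their items labeled $0,0,1,1$ to the fixed items. Every row of $R_1$ misses two items of this rainbow set, so the set is not caught. Hence $q-K+3\le3\cdot2^{|R_1|}$. This gives $t\ge2^{K-4}(\log(q-K+3)-2)$, which implies the bound. □

Lemma 4.1 and Theorems 5.1, 5.2 and 6.1 together settle the order of growth in $q$.

**Corollary 6.2** *Fix $K\ge1$ and $s\ge2$, and let $q\to\infty$. Then $r_K(q,s)$ equals $s$ if $K=1$, is $\Theta(\log\log q)$ if $K=s=2$, and is $\Theta(\log q)$ in all other cases.*

## 7 Summary and Conclusions

We studied how small the second formulation of [5] can be made. Under condition (C), the least number of inequalities for the color rule is exactly the total size of smallest ranked arrays, one for each knapsack. For two colors per knapsack this is at most $n^2/9$ per knapsack, and three equal color classes attain that value. For equal classes, the counting bound is attained exactly when an orthogonal array of index one exists. For fixed $K$ and class size, the order of growth in the number of colors is determined.

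These results concern the integer points. Inequality (2) is a nonnegative combination of the constraints (1), so the smaller systems do not improve the linear programming bound.

Two gaps remain. (i) For $K=2$ and $s\ge3$ we have not determined the leading constant. Our bounds differ asymptotically by a factor of $3/2$, and by less than $1.38$ for $s\ge5$. The proof of Theorem 5.2 ignores the orders of the rows, and we expect the true constant to be $s/2$. (ii) For $K\ge3$, the two bounds of Theorem 6.1 do not match in their dependence on $s$ and $K$.
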